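\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Gg}{\mathfrak{G}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\ad}{\operatorname{ad}}
\newtheorem{thr}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Rigidity of the Gaussian Mean-Field Closure for Analytic Neuron Models with Current and Conductance Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean-field limit of noisy Wilson-Cowan neurons with electrical synapses is Gaussian, and so reduces exactly to ordinary differential equations. We ask which other neurons admit an exact reduction. Our neuron has a voltage subject to Brownian noise and any finite number of noiseless recovery variables. We assume analytic coefficients, growth and moment bounds, and H\"ormander's condition. The population receives a common current and a common conductance, as it does through electrical synapses. We prove a dichotomy. Either the voltage is a component of a linear system, after a change of recovery variables, and the Gaussian reduction applies; or else, for every $k$, the first $k$ moments of the voltage fill a set with nonempty interior as the input ranges over any nonempty open set. In the second case no continuous closure relation between voltage moments is exact, and no finite system of locally Lipschitz ODEs reproduces the firing rate for all inputs. The FitzHugh-Nagumo, Morris-Lecar and Hodgkin-Huxley models fall in the second case. The proof uses the conductance to separate the noise from the drift in a Lie algebra of differential operators. The dichotomy is false without the conductance.
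\end{abstract}

\section{Introduction}

Since the work of Wilson and Cowan \cite{WC}, populations of neurons have been modelled by small systems of ordinary differential equations. One would like to derive such systems from the neurons themselves. Propagation of chaos \cite{Sznitman,BFFT,BFT} goes half of the way: it replaces a large network by an equation for the law of one neuron. That equation is still infinite-dimensional. This paper concerns the second half of the derivation, from the law to finitely many variables.

For Wilson-Cowan neurons the second step can be made exactly. Touboul, Hermann and Faugeras \cite{THF} showed that the limit is Gaussian, so that its mean and variance obey closed ODEs. MacLaurin, Salhi and Toumi \cite{MST} proved that this remains so for the electrical synapse
\begin{equation}\label{eq synapse}
J\,(V_{post}-V_{pre})\,S(V_{pre}),
\end{equation}
where $S$ is a sigmoid. Both papers rely on the linearity of the internal dynamics. For nonlinear neurons, such as those of FitzHugh-Nagumo and Hodgkin-Huxley, it is usual to truncate a hierarchy of moments and accept an error \cite{RT,Marreiros,NLC}. It is natural to ask whether a better choice of variables could remove this error, at least for some nonlinear neurons.

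Our starting point is the form of \eqref{eq synapse}. After averaging over the presynaptic neurons it becomes $I(t)-G(t)V_{post}$. A population therefore receives two signals from the network, a current $I$ and a conductance $G$, and the reduction of \cite{MST} is valid whatever these signals are. We classify the neurons with this property. We allow any finite number of noiseless recovery variables and any initial law with exponential moments. We assume Brownian noise in the voltage, analytic coefficients with growth and moment bounds, and H\"ormander's condition.

Under these assumptions there are just two possibilities (Theorem \ref{thm dichotomy}). The neuron may be linear, up to a change of its recovery variables and the omission of those that do not affect the voltage. Otherwise, arbitrarily small changes of the input move any finite number of voltage moments independently of one another. It follows that an exact finite-dimensional firing-rate model exists only for linear neurons, whatever meaning is given to its variables (Theorem \ref{thm rate}). In the multipopulation network of \cite{MST}, with one population made nonlinear and receiving a synapse from another, the external currents alone suffice to move the moments independently (Theorem \ref{thm network}). The negative conclusions persist under nondegenerate channel noise, provided that the slope of the voltage drift is not constant (Theorem \ref{thm channel}).

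The other well-known exact reductions are those of Ott and Antonsen \cite{OA} and of Montbri\'o, Paz\'o and Roxin \cite{MPR}; see also \cite{PCP}. They concern scalar Riccati dynamics with Lorentzian heterogeneity or Cauchy noise, and lie outside our setting. For such scalar models, Goldobin and Dolmatova \cite{GD} showed that the Ott-Antonsen ansatz is the only admissible finite truncation of the circular cumulants, and Berry and Trujillo \cite{BT} trace the role of the Lorentzian family to M\"obius symmetry. These results address particular forms of closure. We know of no earlier classification that covers arbitrary reductions of neurons of arbitrary dimension.

The use of a Lie algebra to test for finite-dimensionality comes from nonlinear filtering \cite{Brockett,HM,HMS} and realization theory \cite{Fliess}, and has also been applied to interest rate models \cite{BS}. Our passage from commutators to inputs adapts the accessibility arguments of \cite{SJ}, and the use of a fixed-point argument in finite-dimensional projections is close in spirit to \cite{AS}. The difficulty with this method is to compute the algebra when the model is unspecified. Here the conductance is decisive. It generates dilations of the voltage, and these split the generator into homogeneous parts, one of which is the noise. We show that any nonlinearity combines with the noise to produce, for every $j$, an operator $f_j\,\partial_v^j$ with $f_j\geq 0$. This operator moves the $j$-th voltage moment and fixes the lower ones.

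Section \ref{model} describes the model and the assumptions. Section \ref{theory} states and proves the four theorems. In Section \ref{examples} we check the assumptions for the classical neuron models and show by example that the main hypotheses cannot be dropped.

\section{Mathematical Model And Assumptions}\label{model}

We work throughout with the mean-field equations, and refer to \cite{BFFT,BFT,MST} for derivations of such equations from finite networks.

The state of a neuron is $x=(v,w)\in\X:=\R\times D$. Here $v$ is the voltage, $w$ collects the recovery or gating variables, and $D\subset\R^n$ is open and connected. We allow $n=0$. An \emph{input} is a measurable, locally bounded function $u=(I,G)$ of time with values in $\R^2$. A typical neuron $X_t=(V_t,w_t)$ of the population obeys
\begin{equation}\label{eq neuron}
\begin{aligned}
dV_t&=\big(b(X_t)+I(t)-G(t)V_t\big)dt+\sigma\,dW_t,\\
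dw_t&=c(X_t)\,dt+a(X_t)^{1/2}dW'_t .
\end{aligned}
\end{equation}
The constant $\sigma$ is positive, the Wiener processes $W,W'$ and the initial state $X_0$ are independent, and the law of $X_0$ is fixed. The matrix $a$ describes channel noise. \emph{We take $a\equiv0$ except in connection with Theorem \ref{thm channel}}, where $a$ is positive definite at every point. We write $\mu^u_t$ for the law of $X_t$, and $\mu(\phi)=\int\phi\,d\mu$. The letter $K$ denotes constants that may change from line to line.

Define the differential operators
\[
p=\partial_v,\qquad E=v\,\partial_v,\qquad Y=b\,p+c\cdot\nabla_w,\qquad
A=\frac{\sigma^2}{2}p^2+Y+\frac12\, a:\nabla_w^2 .
\]
The generator of \eqref{eq neuron} is $A+I(t)p-G(t)E$. Our assumptions are the following.

\begin{itemize}
\item[(A1)] There is $\delta>0$ such that, with $\Omega=\{v\in\mathbb{C}:|\mathrm{Im}\,v|<\delta(1+|\mathrm{Re}\,v|)\}$, the coefficients $b,c,a$ extend to real-analytic functions on $\Omega\times D$ that are holomorphic in $v$. Each of their partial derivatives, including that of order zero, has a bound of the form $Ke^{K(|v|+|w|)}$ there.
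\item[(A2)] For every input the solution stays in $\X$ for all time. For all $\kappa,R,T>0$, the expectation $\E\,e^{\kappa|X_t|}$ is bounded uniformly over $t\leq T$ and inputs with $|u|\leq R$.
\item[(A3)] Let $\mathfrak{h}$ be the smallest Lie algebra of vector fields that contains $p$ and is stable under $[Y,\cdot\,]$. Then $\mathfrak{h}$ spans $\R^{1+n}$ at every point of $\X$.
\end{itemize}

Assumption (A3) is the parabolic H\"ormander condition. It expresses that the recovery variables are driven, directly or indirectly, by the voltage.

\begin{defn}\label{def linear}
The neuron is \emph{linear} if there are real-analytic functions $y_1,\dots,y_l$ on $D$, with $0\leq l\leq n$, such that $\Xi(v,w)=(v,y_1(w),\dots,y_l(w))$ satisfies
\[
Y\,\Xi=M\,\Xi+\theta
\]
for a constant matrix $M$ and a constant vector $\theta$.
\end{defn}

The Wilson-Cowan neuron, for which $n=0$ and $b=-v/\tau$, is linear. Since $Yv=b$, the slope $\partial_vb$ of a linear neuron is constant.

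Let $\Ecal$ be the algebra of smooth functions on $\X$ each of whose derivatives, including that of order zero, has a bound of the form $Ke^{K|x|}$. The next lemma contains all the stochastic analysis that we need.

\begin{lem}\label{lem basic}
Assume (A1) and (A2). Assume also either that $a\equiv 0$ and (A3) holds, or that $a$ is everywhere positive definite. Let $\phi\in\Ecal$.
\begin{itemize}
\item[(i)] We have $\mu^u_t(\phi)=\mu^u_0(\phi)+\int_0^t\mu^u_s\big((A+I(s)p-G(s)E)\phi\big)ds$. If the input is constant between the times $s$ and $s+t$, with generator $A_0$, then for each $N$
\begin{equation}\label{eq taylor}
\mu^u_{s+t}(\phi)=\sum_{j=0}^N\frac{t^j}{j!}\,\mu^u_s(A_0^j\phi)+O(|t|^{N+1}).
\end{equation}
Here $t$ may have either sign, and the error is uniform over bounded times and uniformly bounded inputs.
\item[(ii)] If the inputs $u_i$ are uniformly bounded and converge to $u$ in $L^1[0,t]$, then $\mu^{u_i}_t(\phi)\to\mu^u_t(\phi)$.
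\item[(iii)] If $u$ is constant on $[T-\eta,T]$ for some $\eta>0$, then $\mu^u_T$ has a density.
\end{itemize}
\end{lem}

\begin{proof}
The first identity is It\^o's formula; the stochastic integral is a martingale by (A2). The generators preserve $\Ecal$, so the identity may be iterated, and Taylor's formula gives \eqref{eq taylor}.

For (ii), stop the solutions when they leave a compact subset of $\X$. The coefficients are locally Lipschitz, so Gronwall's inequality gives convergence in probability. Assumption (A2) supplies uniform integrability.

For (iii), keep the input constant up to time $T+\eta$, and let $Y'=Y+(I-Gv)p$ be the corresponding drift. Suppose that $a\equiv0$, and define $\mathfrak{h}'$ as in (A3) with $Y'$ in place of $Y$. The $\Ccal^\infty(\X)$-module generated by $\mathfrak{h}'$ is closed under brackets, is stable under $[Y',\cdot\,]$ and contains $Y'-Y$. It therefore contains $\mathfrak{h}$, so $\mathfrak{h}'$ spans at every point. Thus in both cases the forward Kolmogorov operator satisfies H\"ormander's bracket condition on $(T-\eta,T+\eta)\times\X$. By \cite{Hormander} its distributional solutions are smooth. The measure $\mu^u_t(dx)dt$ is such a solution, and $t\mapsto\mu^u_t$ is weakly continuous. Hence $\mu^u_T$ has a density.
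\end{proof}

\section{Exact reductions and linearity}\label{theory}

Fix any $T>0$. For an input $u$, write
\[
\mm_k(u)=\big(\E[V_T],\E[V_T^2],\dots,\E[V_T^k]\big)\in\R^k .
\]
The space $\Ccal([0,T],\R^2)$ carries the supremum norm. Our main result is the following dichotomy.

\begin{thr}\label{thm dichotomy}
Assume (A1)--(A3), with $a\equiv0$.
\begin{itemize}
\item[(a)] If the neuron is linear, then for every input the law of $V_t$ is determined by the finite system of ODEs \eqref{eq ode} below. This law is Gaussian when $X_0$ is constant. For any initial law, the range of $\mm_k$ has empty interior when $k\geq n+4$.
\item[(b)] If the neuron is not linear, then for every $k\geq1$ and every nonempty open set $\mathcal{U}\subset\Ccal([0,T],\R^2)$, the set $\mm_k(\mathcal{U})$ has nonempty interior in $\R^k$.
\end{itemize}
\end{thr}

\begin{rem}
Let $\mathcal{Z}\subset\R^k$ be closed with empty interior. An example is the graph of a continuous formula for the $k$-th moment in terms of the lower ones. In case (b), $\mm_k(u)\notin\mathcal{Z}$ for an open dense set of inputs. In particular, if $V_T$ has zero skewness for all inputs in some nonempty open set, at a single time $T$, then the neuron is linear. The set $\mathcal{U}$ may be chosen to contain only positive conductances.
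\end{rem}

A reduced model need not be built from moments, and it may aim to predict only the firing rate. From now on $S(v)=(1+e^{-v})^{-1}$.

\begin{defn}
Let $U\subset\R^2$ be open and nonempty. An \emph{exact firing-rate model on $U$} is a system
\[
\dot z_t=F(t,z_t,u(t)),\qquad z_0\in\R^d\text{ fixed},
\]
together with a function $H$, such that for every continuous $u:[0,T]\to U$ the solution exists on $[0,T]$ and $\E[S(V_t)]=H(t,z_t,u(t))$ for all $t\le T$. We require $F$ to be continuous and locally Lipschitz in $z$. No regularity is required of $H$.
\end{defn}

\begin{thr}\label{thm rate}
Assume (A1)--(A3), with $a\equiv0$, and let $U\subset\R^2$ be open and nonempty. An exact firing-rate model on $U$ exists if and only if the neuron is linear.
\end{thr}

We next consider the network of \cite{MST}, in which only currents are applied from outside. There are $P\geq2$ populations. Population $1$ consists of the neurons of Section \ref{model}. Populations $2,\dots,P$ consist of Wilson-Cowan neurons, with noise intensities $\sigma^\alpha>0$ and constant initial voltages $V_0^\alpha$. Given external currents $I^\alpha$, a \emph{solution of the network} is a family of processes in which population $\alpha$ solves its equation \eqref{eq neuron} with the continuous input
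\begin{equation}\label{eq network}
\Big(I^\alpha-\sum_{\beta=1}^PJ^{\alpha\beta}s^\beta,\ -\sum_{\beta=1}^PJ^{\alpha\beta}r^\beta\Big),
\end{equation}
where $r^\beta(t)=\E[S(V^\beta_t)]$ and $s^\beta(t)=\E[V_t^\beta S(V^\beta_t)]$. The real constants $J^{\alpha\beta}$ are fixed.

\begin{thr}\label{thm network}
Suppose that population $1$ satisfies (A1)--(A3), with $a\equiv0$, and that $J^{12}\neq0$. Let $\mathcal{R}_k\subset\R^k$ be the set of values of the first $k$ moments of $V^1_T$, over all continuous external currents and all solutions of the network. Then $\mathcal{R}_k$ has nonempty interior for every $k$ if and only if the neurons of population $1$ are not linear.
\end{thr}

Our last theorem allows noise in the recovery variables.

\begin{thr}\label{thm channel}
Assume (A1) and (A2). Suppose that $a$ is everywhere positive definite and that $\partial_vb$ is not constant on $\X$. Then the conclusion of Theorem \ref{thm dichotomy}(b) holds, and there is no exact firing-rate model on any $U$. If these neurons form population $1$ of the network and $J^{12}\ne0$, then every $\mathcal{R}_k$ has nonempty interior.
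\end{thr}

\subsection{The Dichotomy for the Voltage Moments}

Let $b_j(w)$, $c_j(w)$ and $a_j(w)$ be the coefficients of $v^j$ in the Taylor series of $b$, $c$ and $a$ at $v=0$. We regard $c_j$ as a vector field on $D$, and set
\[
L_j=c_j+\tfrac12\,a_j:\nabla_w^2,\qquad Y_{-1}=b_0\,p,\qquad Y_j=b_{j+1}v^{j+1}p+v^jL_j\quad(j\geq0).
\]
We use two real Lie algebras of differential operators:
\[
\g=\mathrm{Lie}(A,\,p,\,E),\qquad \Gg=\mathrm{Lie}(p,\,E,\,p^2,\,Y_{-1},\,Y_0,\,Y_1,\dots).
\]
Their elements have real-analytic coefficients that belong to $\Ecal$. We write $\ad_BB'=[B,B']$. For $j\geq1$ define the vector space
\[
\F_j=\{f:D\to\R\ :\ f(w)\,p^j\in\Gg\}.
\]
Note that $1\in\F_1\cap\F_2$. All of our negative results follow from the property
\begin{equation}
\text{for every $j\geq 1$, there is $f_j\in\F_j$ with $f_j\geq0$ and $f_j\not\equiv0$.}\tag{P}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm dichotomy}]
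Suppose that the neuron is linear. Let $e$ be the first coordinate vector and put $M_t=M-G(t)ee^{\top}$. The process $\Xi_t=\Xi(X_t)$ solves
\[
d\Xi_t=\big(M_t\Xi_t+\theta+I(t)e\big)dt+\sigma e\,dW_t .
\]
Hence $\Xi_t$ is the sum of $R(t)\Xi_0$ and an independent Gaussian vector with mean $m(t)$ and covariance $Q(t)$, where
\begin{equation}\label{eq ode}
\dot R=M_tR,\qquad \dot m=M_tm+\theta+Ie,\qquad \dot Q=M_tQ+QM_t^{\top}+\sigma^2ee^{\top},
\end{equation}
with $R(0)=\mathrm{Id}$, $m(0)=0$ and $Q(0)=0$. This is the reduction of \cite{MST} in vector form.

By (A2), the first row of $R(T)$ lies in the linear space of vectors $\ell$ for which $\ell\cdot\Xi_0$ has moments of all orders. The vector $\mm_k$ is a polynomial function of this row, $m_1(T)$ and $Q_{11}(T)$, so of at most $n+3$ real variables. Its range is therefore Lebesgue null when $k\geq n+4$. This proves (a).

If the neuron is not linear, then (P) holds by Lemma \ref{lem algebra} below. Choose a $\Ccal^1$ input $u^0\in\mathcal{U}$, and apply Lemma \ref{lem steer} with $\epsilon$ so small that all the inputs $u_\zeta$ lie in $\mathcal{U}$. If $|y|\leq\frac12$, then $\zeta\mapsto y+\zeta-\Lambda(\mm_k(u_\zeta))$ maps the closed unit ball continuously into itself. By Brouwer's theorem it has a fixed point, at which $\mm_k(u_\zeta)=\Lambda^{-1}(y)$. This proves (b).
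\end{proof}

\begin{lem}\label{lem steer}
Suppose that the hypotheses of Lemma \ref{lem basic} and property (P) hold. Let $k\geq1$, $\epsilon\in(0,T)$ and $u^0\in\Ccal^1([0,T],\R^2)$. There are an invertible affine map $\Lambda$ of $\R^k$ and a continuous map $\zeta\mapsto u_\zeta$, from the closed unit ball of $\R^k$ to $\Ccal^1([0,T],\R^2)$, such that
\[
\|u_\zeta-u^0\|_\infty\leq\epsilon,\qquad u_\zeta=u^0\ \text{ on }[0,T-\epsilon]\cup\{T\},
\]
and
\begin{equation}\label{eq near identity}
\big|\Lambda(\mm_k(u_\zeta))-\zeta\big|\leq\tfrac12\qquad\text{for all }|\zeta|\leq1 .
\end{equation}
\end{lem}

\begin{proof}
Choose a $\Ccal^1$ input $u^*$ within $\epsilon/2$ of $u^0$ that equals $u^0$ on $[0,T-\epsilon]$ and equals the constant $u^0(T)$ on $[T-\eta,T]$, for some $\eta\in(0,\epsilon)$. Let $\mu=\mu^{u^*}_T$. It has a density by Lemma \ref{lem basic}(iii). Let $A_0$ be the generator for the constant input $u^0(T)$, and put $A_1=A_0+\frac\epsilon2p$ and $A_2=A_0-\frac\epsilon2E$. These are the generators for two nearby constant inputs, and $A_0,A_1,A_2$ generate $\g$.

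\emph{Step 1: the rank of the commutators.} We claim that the vectors $\big(\mu(Bv^j)\big)_{1\le j\leq k}$, for $B\in[\g,\g]$, span $\R^k$. If not, there is a monic polynomial $\phi(v)$ of some degree $j\in[1,k]$ such that $\mu(B\phi)=0$ for all $B\in[\g,\g]$. By Lemma \ref{lem dilation} below, the same holds for all $B\in[\Gg,\Gg]$. Take $B=f_jp^j=\frac1j[f_jp^j,E]$, with $f_j$ as in (P). Then $j!\,\mu(f_j)=0$. But $f_j$ is analytic, nonnegative and not identically zero on the connected set $D$, so it is positive almost everywhere. Since $\mu$ has a density, this is a contradiction.

We can therefore choose iterated commutators $B_1,\dots,B_k$ of $A_0,A_1,A_2$, of lengths $\ell_1,\dots,\ell_k\geq2$, such that the matrix $\big(\mu(B_iv^j)\big)_{i,j}$ is invertible.

\emph{Step 2: formal series.} We compute with formal power series whose coefficients are differential operators. If $\gamma=1+s^{\ell}B+O(s^{\ell+1})$ and $\tilde\gamma=1+s^{\tilde\ell}\tilde B+O(s^{\tilde\ell+1})$, then
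\[
\gamma\tilde\gamma\gamma^{-1}\tilde\gamma^{-1}=1+s^{\ell+\tilde\ell}[B,\tilde B]+O(s^{\ell+\tilde\ell+1}).
\]
By induction, there is a product $\gamma_i(s)$ of factors $e^{\pm sA_0},e^{\pm sA_1},e^{\pm sA_2}$ that equals $1+s^{\ell_i}B_i+O(s^{\ell_i+1})$. It has equally many plus and minus signs, because $\ell_i\geq2$. Write
\[
\gamma_1(s_1)\cdots\gamma_k(s_k)=e^{t_1A_{\iota_1}}\cdots e^{t_qA_{\iota_q}} .
\]
This defines indices $\iota_1,\dots,\iota_q\in\{0,1,2\}$ and a linear substitution $t=t(s)$, under which $t_1+\dots+t_q=0$.

Now regard $t_1,\dots,t_q$ as independent variables, and define the real formal series
\[
\hat\Phi_j(t)=\mu\big(e^{-(t_1+\dots+t_q)A_0}\,e^{t_1A_{\iota_1}}\cdots e^{t_qA_{\iota_q}}\,v^j\big),\qquad 1\leq j\leq k .
\]
We have $\hat\Phi_j(t(s))=\mu(\gamma_1(s_1)\cdots\gamma_k(s_k)v^j)$, and so
\[
\partial_{s_i}\big[\hat\Phi_j(t(s))\big]=\ell_i\,s_i^{\ell_i-1}\big(\mu(B_iv^j)+O(s)\big).
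\]
By Step 1 the determinant of this matrix is a nonzero series. By the chain rule and the Cauchy-Binet formula, some $k\times k$ minor $\Delta(t)$ of the Jacobian matrix of $\hat\Phi$ is a nonzero series. Let $\Pi:\R^k\to\R^q$ be the inclusion of the coordinates that occur in this minor. Let $\nu$ be the degree of the lowest nonzero homogeneous part of $\Delta$, and choose $\bar t\in(0,\infty)^q$ at which that part does not vanish.

\emph{Step 3: actual inputs.} For small $t\in[0,\infty)^q$, let $u[t]$ be the input that follows $u^*$ until time $T-(t_1+\dots+t_q)$, and then takes the constant values belonging to $A_{\iota_1},\dots,A_{\iota_q}$ for the durations $t_1,\dots,t_q$. Apply \eqref{eq taylor} to these $q$ intervals, starting with the last. Then apply it backwards from $T$ along $u^*$. We obtain
\[
\mm_k(u[t])=\Psi(t)+O(|t|^{2\nu+4}),
\]
where the polynomial $\Psi$ is the truncation of $\hat\Phi$ at degree $2\nu+3$.

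For small $\rho>0$ let $N_\rho=D\Psi(\rho\bar t\,)\,\Pi$. The determinant of $D\Psi\,\Pi$ agrees with $\Delta$ up to degree $2\nu+2$. Hence $|\det N_\rho|\geq\rho^\nu/K$. Since $N_\rho$ is bounded, $\|N_\rho^{-1}\|\leq K\rho^{-\nu}$. For $|\zeta|\leq1$ put $t^\zeta=\rho\bar t+\rho^{\nu+2}\Pi\zeta$, which has positive entries when $\rho$ is small. Uniformly in $\zeta$,
\[
\mm_k(u[t^\zeta])=\Psi(\rho\bar t\,)+\rho^{\nu+2}N_\rho\zeta+O(\rho^{2\nu+4}).
\]
With $\Lambda(y)=\rho^{-\nu-2}N_\rho^{-1}\big(y-\Psi(\rho\bar t\,)\big)$, this gives $|\Lambda(\mm_k(u[t^\zeta]))-\zeta|\leq K\rho^2$. Fix $\rho$ so small that the bound is at most $\frac14$ and the total duration is less than $\eta/2$.

\emph{Step 4: smoothing.} The step function $u[t^\zeta]-u^*$ is bounded by $\epsilon/2$ and depends continuously on $\zeta$ in $L^1$. Set it to zero after time $T-2\kappa$, convolve it with a mollifier supported in $[-\kappa,\kappa]$, and add $u^*$. Call the result $u_{\zeta,\kappa}$. If $\kappa_i\to0$ and $\zeta_i\to\zeta$, then $u_{\zeta_i,\kappa_i}$ and $u[t^{\zeta_i}]$ both converge in $L^1$ to $u[t^\zeta]$. By Lemma \ref{lem basic}(ii) and compactness, $\mm_k(u_{\zeta,\kappa})\to\mm_k(u[t^\zeta])$ uniformly in $\zeta$ as $\kappa\to0$. For small $\kappa$ the inputs $u_\zeta=u_{\zeta,\kappa}$ have all the stated properties.
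\end{proof}

The next lemma is where the conductance is used. It allows us to treat the noise and each homogeneous part of the drift as if they could be applied separately.

\begin{lem}\label{lem dilation}
Assume (A1). Let $\mu$ be a probability measure on $\X$ with all exponential moments, and let $\phi\in\Ecal$. If $\mu(B\phi)=0$ for all $B\in[\g,\g]$, then $\mu(B\phi)=0$ for all $B\in[\Gg,\Gg]$.
\end{lem}

\begin{proof}
For $\lambda>0$ put
\[
A^\lambda=\frac{\sigma^2}{2\lambda^2}\,p^2+\frac1\lambda\, b(\lambda v,w)\,p+c(\lambda v,w)\cdot\nabla_w+\frac12\,a(\lambda v,w):\nabla_w^2 .
\]
Direct computation gives $\lambda\partial_\lambda A^\lambda=[E,A^\lambda]$. Thus $(\lambda\partial_\lambda)^jA^\lambda$ equals $\ad_E^jA\in\g$ at $\lambda=1$.

Fix $q\geq2$ and consider the multilinear form
\[
\Theta(B_1,\dots,B_q)=\mu\big([B_1,[B_2,\dots[B_{q-1},B_q]\dots]]\,\phi\big)
\]
on differential operators with coefficients in $\Ecal$. It vanishes when all its arguments lie in $\g$. Insert $p$ or $E$ in some of the slots, and $A^{\lambda_i}$ in each remaining slot $i$.

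If $v$ is real and $|\mathrm{Im}\,\lambda|<\delta\,\mathrm{Re}\,\lambda$, then $\lambda v\in\Omega$. By (A1), the integrand is holomorphic in the $\lambda_i$ on a product of such sectors, and is bounded by $Ke^{K|x|}$ locally uniformly in the $\lambda_i$. So $\Theta$ is holomorphic in the $\lambda_i$. All its derivatives vanish at the point where every $\lambda_i=1$. Hence it vanishes identically.

For each $N\ge 1$, Taylor's formula with integral remainder gives
\[
A^\lambda=\frac{\sigma^2}{2\lambda^{2}}\,p^2+\sum_{j=-1}^{N-1}\lambda^jY_j+\lambda^NR_{N,\lambda}.
\]
Each derivative of each coefficient of $R_{N,\lambda}$ has a bound $Ke^{K|x|}$ that is uniform in $\lambda\in(0,1]$. Let one of the $\lambda_i$ tend to zero while the others stay fixed. Every coefficient of the resulting asymptotic expansion of $\Theta$ must vanish. So $\Theta$ is still zero when $A^{\lambda_i}$ is replaced by $p^2$ or by any $Y_j$. Treating the slots one after another, we find that $\Theta$ vanishes whenever its arguments are generators of $\Gg$. Nested commutators of generators, of length at least two, span $[\Gg,\Gg]$.
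\end{proof}

It remains to compute enough of $\Gg$.

\begin{lem}\label{lem algebra}
Assume (A1) and (A3), with $a\equiv0$. If the neuron is not linear, then (P) holds.
\end{lem}

\begin{proof}
In this proof $f,g,h$ are functions on $D$, and $\xi,\xi',\xi_0$ are vector fields on $D$. We consider the elements of $\Gg$ of the form
\begin{equation}\label{eq Z}
Z=h\,v^2p+v\,\xi .
\end{equation}
We show that (P) holds if one of them has $h\not\equiv0$, and that the neuron is linear otherwise.

\emph{Case 1: some $Z\in\Gg$ of the form \eqref{eq Z} has $h\not\equiv0$.} For $i,j\geq1$ we compute
\begin{align*}
[fp^i,Z]&=(2i\,hf-\xi f)\,vp^i+i\,f\,p^{i-1}\xi+i(i-1)\,hf\,p^{i-1},\\
[gp^j,[fp^i,Z]]&=\big(2ij\,hfg-j\,g\,(\xi f)-i\,f\,(\xi g)\big)\,p^{i+j-1}.
\end{align*}
Taking $f=g=1$ and $i,j\in\{1,2\}$ shows that $h\in\F_1\cap\F_2\cap\F_3$. More generally, suppose that $h^r\in\F_i$ and $h^s\in\F_j$ for integers $r,s\geq0$ with $r+s\geq1$. Dividing the second identity by $ij$ gives
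\begin{equation}\label{eq powers}
2h^{r+s+1}-\Big(\frac ri+\frac sj\Big)h^{r+s-1}\,\xi h\ \in\ \F_{i+j-1}.
\end{equation}
If two such pairs have the same $r+s$ and the same $i+j$, but different ratios $\frac ri+\frac sj$, then we can eliminate $\xi h$ and conclude that $h^{r+s+1}\in\F_{i+j-1}$.

We claim that $h^{k-1}\in\F_k$ for all $k\geq1$. This is true for $k=1,2$. Suppose that it holds for $k-1$ and $k$, where $k\geq2$. Apply \eqref{eq powers} to the pairs
\[
\big(h^{k-1}\in\F_k,\ 1\in\F_2\big)\qquad\text{and}\qquad\big(h^{k-2}\in\F_{k-1},\ h\in\F_3\big).
\]
Their ratios differ by $\frac13-\frac1{k(k-1)}$, which is nonzero for every integer $k\ge2$. Hence $h^k\in\F_{k+1}$, and the claim follows.

For $k\geq3$, apply \eqref{eq powers} also to the pairs
\[
\big(h^{k-1}\in\F_k,\ 1\in\F_1\big)\qquad\text{and}\qquad\big(h^{k-2}\in\F_{k-1},\ h\in\F_2\big).
\]
Their ratios differ by $\frac12-\frac1{k(k-1)}\neq0$, so $h^k\in\F_k$. Thus $\F_k$ contains both $h^{k-1}$ and $h^k$, and one of these is an even power. Since $1\in\F_1\cap\F_2$, property (P) holds.

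\emph{Case 2: every $Z\in\Gg$ of the form \eqref{eq Z} has $h\equiv0$.} Let $\cc=\{\xi: v\xi\in\Gg\}$. Applying $\ad_p^{\,j-1}$ shows that
\begin{equation}\label{eq reduce}
h\,v^{j+1}p+v^j\xi\in\Gg\ \text{ for some } j\geq1\quad\Longrightarrow\quad h\equiv0\ \text{ and }\ \xi\in\cc .
\end{equation}
For the operators $Y_j$ this gives $b_{j+1}=0$ and $c_j\in\cc$ for all $j\geq1$. By analyticity in $v$, we have $b=b_0+b_1v$. Since $[v\xi,v\xi']=v^2[\xi,\xi']$, the space $\cc$ is a Lie algebra. If $g\,vp+\xi_0\in\Gg$ and $\xi\in\cc$, then
\[
[g\,vp+\xi_0,\ v\xi]=-(\xi g)\,v^2p+v\big(g\xi+[\xi_0,\xi]\big),
\]
and therefore
\begin{equation}\label{eq degree zero}
\xi g=0,\qquad g\xi+[\xi_0,\xi]\in\cc .
\end{equation}

We now show that $\cc$ spans $\R^n$ at every point of $D$. Let $\mathcal{M}$ be the $\Ccal^\infty(D)$-module generated by $\cc$. It is closed under brackets. It is also stable under $[c_0,\cdot\,]$, by \eqref{eq degree zero} applied to $Y_0=b_1vp+c_0$. Let $\mathfrak{k}$ be the space of smooth vector fields on $\X$ whose $w$-component has all its Taylor coefficients at $v=0$ in $\mathcal{M}$. By the Leibniz rule, $\mathfrak{k}$ is a Lie algebra and is stable under $[c_0,\cdot\,]$. It contains $p$ and $Y-c_0$, so it contains $\mathfrak{h}$. Assumption (A3) at the point $(0,w)$ shows that $\cc$ spans $\R^n$ at $w$.

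Since $D$ is connected, the first part of \eqref{eq degree zero} now gives
\begin{equation}\label{eq constant}
g\,vp+\xi_0\in\Gg\quad\Longrightarrow\quad g\text{ is constant}.
\end{equation}
In particular $b_1$ is constant. Let $f\in\F_1$. We use three commutators.
\begin{itemize}
\item For $\xi\in\cc$ we have $[fp,v\xi]=-(\xi f)\,vp+f\xi$. By \eqref{eq constant}, $\xi f$ is constant.
\item For $j\geq2$ we have $[fp,Y_j]=-(c_jf)\,v^jp+j\,v^{j-1}fc_j$. By \eqref{eq reduce}, $c_jf=0$.
\item We have $[Y_0,fp]=(c_0f-b_1f)\,p$. Since $b_1$ is constant, $c_0f\in\F_1$.
\end{itemize}
By analyticity in $v$ it follows that $Yf=c_0f+(c_1f)\,v\in\F_1+\R v$. Also $Yv=b_0+b_1v\in\F_1+\R v$, because $Y_{-1}=b_0p$. So $Y$ preserves the space $\F_1+\R v$.

Finally, fix a point of $D$. If the gradient of $f\in\F_1$ vanishes there, then all the constants $\xi f$, for $\xi\in\cc$, are zero, and $f$ is constant. Hence $\dim\F_1\leq n+1$. Any basis $1,y_1,\dots,y_l$ of $\F_1$ provides the functions required by Definition \ref{def linear}.
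\end{proof}

\subsection{Firing-Rate Models and Networks}

\begin{proof}[Proof of Theorem \ref{thm rate}]
For a linear neuron, \eqref{eq ode} is an exact firing-rate model.

Suppose that the neuron is not linear, so that (P) holds, and that a model of dimension $d$ exists. Choose $u^0\in U$ and $\epsilon\in(0,T/2)$ such that the closed disc of radius $\epsilon$ about $u^0$ lies in $U$. Apply Lemma \ref{lem steer} to the constant input $u^0$, with $T/2$ in place of $T$ and with $k=d+1$.

The state $z_{T/2}$ produced by $u_\zeta$ depends continuously on $\zeta$. By the Borsuk-Ulam theorem, a continuous map from the unit sphere of $\R^{d+1}$ to $\R^d$ takes the same value at two antipodal points. So there is a unit vector $\zeta$ for which $u_\zeta$ and $u_{-\zeta}$ lead to the same state $z_{T/2}$. Let $\mu^+$ and $\mu^-$ be the corresponding laws of $X_{T/2}$. By \eqref{eq near identity} their voltage marginals are different.

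Both inputs end at the value $u^0$. If we continue them to $[T/2,T]$ by the same continuous path in the disc, then the model gives the same firing rate for both. By Lemma \ref{lem basic}(ii) the firing rates also agree when the continuation is a step function with values in the disc.

Let $A_0$ and $A_1=A_0+\epsilon p$ be the generators for the inputs $u^0$ and $u^0+(\epsilon,0)$. Take a continuation that uses $A_{\iota_1},\dots,A_{\iota_q}$ for the durations $t_1,\dots,t_q$. Expand the firing rate at the end of these intervals by \eqref{eq taylor}, and compare the coefficients of $t_1\cdots t_q$. This gives
\[
\mu^+(A_{\iota_1}\cdots A_{\iota_q}S)=\mu^-(A_{\iota_1}\cdots A_{\iota_q}S)\qquad\text{for all }\iota_1,\dots,\iota_q\in\{0,1\}.
\]
Since $\epsilon p=A_1-A_0$, it follows that $\mu^+(S^{(q)})=\mu^-(S^{(q)})$ for every $q\geq1$.

The function $S'$ is bounded and holomorphic in a strip about the real axis. The functions $y\mapsto\mu^\pm(S'(\cdot+y))$ are therefore analytic on $\R$. They have the same Taylor series at $0$, so they coincide. The Fourier transform of $S'$ is $\pi\omega/\sinh(\pi\omega)$, which has no real zeros. Hence $\mu^+$ and $\mu^-$ have the same voltage marginal, a contradiction.
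\end{proof}

\begin{proof}[Proof of Theorem \ref{thm network}]
If population $1$ is linear, then $\mathcal{R}_{n+4}$ has empty interior by Theorem \ref{thm dichotomy}(a). Otherwise (P) holds. We show that the network can deliver to population $1$ all the inputs that Lemma \ref{lem steer} requires.

For a continuous input $u$ to population $1$, put $r[u](t)=\mu^u_t(S)$. By Lemma \ref{lem basic}(i) this is a $\Ccal^1$ function, and its derivative is bounded uniformly over bounded sets of inputs. Together with Lemma \ref{lem basic}(ii), this shows that $u\mapsto r[u]$ is continuous and compact for the supremum norm. The map
\[
G\ \mapsto\ -J^{11}r[(0,G)]-\sum_{\beta\geq2}J^{1\beta}S(V_0^\beta)
\]
has bounded range. By Schauder's theorem it has a fixed point $G^0$, which is necessarily of class $\Ccal^1$. Let $u^0=(0,G^0)$.

Let $u=(I,G)$ be a $\Ccal^1$ input with $u(0)=u^0(0)$. Define
\[
r^1=r[u],\qquad r^\beta=S(V^\beta_0)\ \ (\beta\geq3),\qquad r^2=-\frac1{J^{12}}\Big(G+\sum_{\beta\neq2}J^{1\beta}r^\beta\Big).
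\]
These functions are $\Ccal^1$, and $r^2(0)=S(V_0^2)$. For $u=u^0$ the function $r^2$ is constant. So $r^2$ takes values in $(0,1)$ whenever $u$ is uniformly close to $u^0$, which we now assume.

For $\alpha\geq2$ put $F^\alpha=-\tau^{-1}+\sum_\beta J^{\alpha\beta}r^\beta$, and solve
\[
\dot Q^\alpha=2F^\alpha Q^\alpha+(\sigma^\alpha)^2,\qquad Q^\alpha(0)=0 .
\]
Let $\bar S(m,Q)$ be the integral of $S$ against the Gaussian law with mean $m$ and variance $Q$. This function is $\Ccal^1$ on $\R\times[0,\infty)$, it satisfies $\partial_m\bar S>0$, and it maps $\R$ onto $(0,1)$ for each fixed $Q$. The equation $\bar S(m^\alpha,Q^\alpha)=r^\alpha$ therefore defines a $\Ccal^1$ function $m^\alpha$ with $m^\alpha(0)=V^\alpha_0$.

Let $s^\alpha$ be the integral of $vS(v)$ against the Gaussian law with parameters $(m^\alpha,Q^\alpha)$, and let $s^1(t)=\mu^u_t(vS)$. Define the continuous currents
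\[
I^1=I+\sum_\beta J^{1\beta}s^\beta,\qquad I^\alpha=\dot m^\alpha-F^\alpha m^\alpha+\sum_\beta J^{\alpha\beta}s^\beta\quad(\alpha\geq2).
\]
With these choices the input \eqref{eq network} to population $1$ is $u$. The input to population $\alpha\geq2$ produces a Gaussian process with mean $m^\alpha$ and variance $Q^\alpha$. We have thus constructed a solution of the network.

For small $\epsilon$ the construction applies to all the inputs $u_\zeta$ of Lemma \ref{lem steer}. Brouwer's theorem then shows, as in the proof of Theorem \ref{thm dichotomy}, that $\mathcal{R}_k$ has nonempty interior.
\end{proof}

\subsection{Channel Noise}

\begin{proof}[Proof of Theorem \ref{thm channel}]
Lemmas \ref{lem basic}, \ref{lem steer} and \ref{lem dilation} allow positive definite $a$. The conclusions for nonlinear neurons in Theorems \ref{thm dichotomy}--\ref{thm network} were deduced from these lemmas and (P) alone. So it suffices to prove (P).

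Put $\Gamma(f,g)=\nabla f\cdot a_0\nabla g$. We have the identities
\begin{align}
[gp^j,[fp^i,Y_0]]&=\Gamma(f,g)\,p^{i+j},\label{eq ch1}\\
\ad_{p^j}\ad_p^{\,r-1}Y_{r-1}&=j\,r!\,b_r\,p^j\qquad\quad(r\geq1),\label{eq ch2}\\
\ad_{p^j}\ad_{p^2}\ad_p^{\,r-2}Y_{r-1}&=2j\,r!\,b_r\,p^{j+1}\quad\ (r\geq2).\label{eq ch3}
\end{align}
Since $\partial_vb$ is not constant, either some $b_r$ with $r\geq2$ is a nonzero constant, or some $b_r$ with $r\geq1$ is not constant. In the first case \eqref{eq ch3} and induction give $1\in\F_j$ for all $j$, so (P) holds.

In the second case, fix such a nonconstant $b_r$. Let $\F^{(i)}$ be the intersection of the $\F_j$ over $2^i\leq j\leq2^{i+1}$. By \eqref{eq ch2}, if $1\in\F^{(i)}$ then $b_r\in\F^{(i)}$. In particular $\F^{(0)}$ contains both $1$ and a nonconstant function.

Suppose that $\F^{(i)}$ contains a nonconstant function $f$. By \eqref{eq ch1}, $\F^{(i+1)}$ contains $\Gamma(f,f)$. This function is nonnegative and not identically zero, because $a_0$ is positive definite. If it is constant, then $b_r\in\F^{(i+1)}$. In either event $\F^{(i+1)}$ contains a nonconstant function, so the induction continues. This proves (P).
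\end{proof}

\section{Examples and discussion}\label{examples}

We first give simple tests for the assumptions. Suppose that $X_0$ has all exponential moments. Then (A2) holds if $D=\R^n$, $a$ is bounded and $vb+w\cdot c\leq K(1+|x|^2)$. To see this, apply It\^o's formula to $\exp\big(\kappa e^{-K't}\sqrt{1+|X_t|^2}\big)$ with $K'$ large. The same argument with $V_t$ in place of $X_t$ applies if $D$ is bounded and invariant and $vb\leq K(1+v^2)$.

Assumption (A3) holds if, for each $w$, the constant $1$ and the $n$ components of $c(\cdot,w)$ are linearly independent functions of $v$. Indeed, the $w$-component of $\ad_p^{\,j}Y$ is $\partial_v^jc$, and $c$ is analytic.

The FitzHugh-Nagumo neuron has $b=v-v^3/3-w$, and $c$ is affine with $\partial_vc\neq0$. It satisfies (A1)--(A3) and is not linear. The mechanism of the proof is easy to see here: $Y_2=-\frac13v^3p$, so $v^2p\in\Gg$, and $[p^j,[p^2,v^2p]]=4j\,p^{j+1}$ produces every power of $p$.

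The Morris-Lecar and Hodgkin-Huxley neurons have $D=(0,1)^n$ and gating equations
\[
\dot w_i=\alpha_i(v)(1-w_i)-\beta_i(v)w_i
\]
with positive rates, so that $D$ is invariant. Their coefficients are meromorphic in $v$ and grow at most exponentially away from their poles. The poles are non-real and lie on finitely many vertical lines, so (A1) holds for small $\delta$. The conductances are bounded, which gives (A2).

For Morris-Lecar, $n=1$ and $c(\cdot,w)$ changes sign, which gives (A3). For Hodgkin-Huxley with the usual parameters, the three components of $c(\cdot,w)$ have their poles on the three different lines $\mathrm{Re}\,v=-55,-40,-35$, which again gives (A3). In neither model is $\partial_vb$ constant. So none of these three classical neurons has an exact firing-rate model, or an exact continuous closure relation between its voltage moments.

Theorem \ref{thm channel} gives the same conclusion for FitzHugh-Nagumo with additive noise in $w$. It also covers the gating models with the diagonal channel noise $a^{ii}=w_i^2(1-w_i)^2\big(\alpha_i(1-w_i)+\beta_iw_i\big)$. In that case the invariance of $D$ follows from It\^o's formula for $-\log\big(w_i(1-w_i)\big)$.

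The following examples, all with a constant initial state, show that the main hypotheses are needed.

\begin{itemize}
\item \emph{The conductance.} Let $D=\R$, $c=v-\sin w-w$ and $b=-v+\sin w+c\cos w$. Assumptions (A1)--(A3) hold, and the neuron is not linear, since $\partial_vb=\cos w-1$. When $G\equiv0$, however, the pair $(V_t-\sin w_t,\,w_t)$ solves a linear equation. So there is an exact reduction that is valid for all currents. By Theorem \ref{thm network}, the voltage moments become independent as soon as the population receives an electrical synapse from a Wilson-Cowan population.
\item \emph{H\"ormander's condition.} If $c=1$ and $b=-(2+\cos w)v$, then the neuron is not linear, but $w_t$ is deterministic and $V_t$ is Gaussian for every input.
\item \emph{The noise.} If $\sigma=0$ and $a\equiv0$, then the law is a point mass, and the neuron is its own reduction.
\item \emph{The condition on $\partial_vb$ in Theorem \ref{thm channel}.} If $b=\tanh w$, $c=-w$, $a=1$ and $w_0=0$, then $V_T$ is symmetric about its mean for every input. Its third central moment vanishes although $b$ is nonlinear.
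\end{itemize}

Our results concern reductions that are exact and remain valid as the input varies. They give no lower bound on the error of an approximate closure. Nor do they exclude finite-dimensional attractors or invariant manifolds for one fixed input. Neurons with a reset, and noise with jumps, are not covered. Two questions remain open. One is to find how many variables a nonlinear population needs for a given accuracy. The other is to classify the neurons that are reducible under current input alone, a class which by the first example is strictly larger than the linear one.

\begin{thebibliography}{99}

\bibitem{AS} A. Agrachev and A. Sarychev, Navier-Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.} 7 (2005), 108--152.

\bibitem{BFFT} J. Baladron, D. Fasoli, O. Faugeras and J. Touboul, Mean-field description and propagation of chaos in networks of Hodgkin-Huxley and FitzHugh-Nagumo neurons, \emph{J. Math. Neurosci.} 2 (2012), 10.

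\bibitem{BT} H. Berry and L. Trujillo, Geometric origin of exact mean-field reductions: M\"obius symmetry and the Lorentzian ansatz, arXiv:2605.23669 (2026).

\bibitem{BS} T. Bj\"ork and L. Svensson, On the existence of finite-dimensional realizations for nonlinear forward rate models, \emph{Math. Finance} 11 (2001), 205--243.

\bibitem{BFT} M. Bossy, O. Faugeras and D. Talay, Clarification and complement to ``Mean-field description and propagation of chaos in networks of Hodgkin-Huxley and FitzHugh-Nagumo neurons'', \emph{J. Math. Neurosci.} 5 (2015), 19.

\bibitem{Brockett} R. W. Brockett, Nonlinear systems and nonlinear estimation theory, Report BW 139/81, Mathematisch Centrum, Amsterdam, 1981.

\bibitem{Fliess} M. Fliess, R\'ealisation locale des syst\`emes non lin\'eaires, alg\`ebres de Lie filtr\'ees transitives et s\'eries g\'en\'eratrices non commutatives, \emph{Invent. Math.} 71 (1983), 521--537.

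\bibitem{GD} D. S. Goldobin and A. V. Dolmatova, Ott-Antonsen ansatz is the only admissible truncation of a circular cumulant series, arXiv:1908.00230 (2019).

\bibitem{HM} M. Hazewinkel and S. I. Marcus, On Lie algebras and finite dimensional filtering, \emph{Stochastics} 7 (1982), 29--62.

\bibitem{HMS} M. Hazewinkel, S. I. Marcus and H. J. Sussmann, Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem, \emph{Systems Control Lett.} 3 (1983), 331--340.

\bibitem{Hormander} L. H\"ormander, Hypoelliptic second order differential equations, \emph{Acta Math.} 119 (1967), 147--171.

\bibitem{MST} J. MacLaurin, J. Salhi and S. Toumi, Mean field dynamics of a Wilson-Cowan neuronal network with nonlinear coupling term, arXiv:1601.05572 (2016).

\bibitem{Marreiros} A. C. Marreiros, S. J. Kiebel, J. Daunizeau, L. M. Harrison and K. J. Friston, Population dynamics under the Laplace assumption, \emph{NeuroImage} 44 (2009), 701--714.

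\bibitem{MPR} E. Montbri\'o, D. Paz\'o and A. Roxin, Macroscopic description for networks of spiking neurons, \emph{Phys. Rev. X} 5 (2015), 021028.

\bibitem{NLC} W. Nicola, C. Ly and S. A. Campbell, One-dimensional population density approaches to recurrently coupled networks of neurons with noise, arXiv:1411.2273 (2014).

\bibitem{OA} E. Ott and T. M. Antonsen, Low dimensional behavior of large systems of globally coupled oscillators, \emph{Chaos} 18 (2008), 037113.

\bibitem{PCP} B. Pietras, R. Cestnik and A. Pikovsky, Exact finite-dimensional description for networks of globally coupled spiking neurons, arXiv:2209.00922 (2022).

\bibitem{RT} R. Rodriguez and H. C. Tuckwell, Statistical properties of stochastic nonlinear dynamical models of single spiking neurons and neural networks, \emph{Phys. Rev. E} 54 (1996), 5585--5590.

\bibitem{SJ} H. J. Sussmann and V. Jurdjevic, Controllability of nonlinear systems, \emph{J. Differential Equations} 12 (1972), 95--116.

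\bibitem{Sznitman} A.-S. Sznitman, Topics in propagation of chaos, Lecture Notes in Math. 1464, Springer, 1991, 165--251.

\bibitem{THF} J. Touboul, G. Hermann and O. Faugeras, Noise-induced behaviors in neural mean field dynamics, \emph{SIAM J. Appl. Dyn. Syst.} 11 (2012), 49--81.

\bibitem{WC} H. R. Wilson and J. D. Cowan, Excitatory and inhibitory interactions in localized populations of model neurons, \emph{Biophys. J.} 12 (1972), 1--24.

\end{thebibliography}

\end{document}
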